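# The Value of Obsolete Updates in Parallel Updating Systems with Noisy Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study a system in which $n$ sensors observe one scalar Wiener or stable Ornstein–Uhlenbeck process in independent Gaussian noise and report over parallel channels, at times independent of the signal and the noise. Age of Information (AoI) analyses of such systems discard every update that does not reduce the age. With noisy sensors these updates carry information, and we determine how much. First, if the sensors are equally noisy and each has at most one update in service, discarding raises the time-average mean square error (MSE) by a factor of at most $\sqrt n$, for every pattern of sampling times and delays. This factor is tight. Second, a monitor that stores one value and one time stamp, and averages both, stays within a factor $2$ of the optimal estimator at all times, for every $n$ and every arrival order. Third, for a Wiener process, equally noisy sensors, and i.i.d. service times with a finite moment of order above one, independent zero-wait sampling is asymptotically optimal among causal non-preemptive policies as $n\to\infty$. If service is also exponential, the optimal MSE has order $n^{-1/3}$, whereas the zero-wait AoI has order $n^{-1/2}$ and the best MSE with discarding has order $n^{-1/4}$.

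**Index Terms**—Age of information, parallel transmission, obsolete updates, remote estimation, out-of-sequence measurements.

## I. Introduction

Real-time applications often deploy several sensors to observe the same physical process. Their timeliness is commonly measured by the Age of Information (AoI) $\Delta(t)$, the time since the freshest received update was generated [2]. Parallel transmission lowers the AoI because a slow update can be overtaken by a newer one. The overtaken update is then called obsolete and is thrown away.

The purpose of such a system is to know the current state of the process. If the process is Markov and the samples are exact, discarding loses nothing. If the samples are noisy, an obsolete update is still an independent measurement. This paper quantifies the loss from discarding it and shows how to recover the optimal accuracy, up to a factor of two, with no additional storage.

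### A. Related Works

The AoI of multi-server queues was analyzed in [3] and [4]. Chen *et al.* [1] obtained the average AoI of two independent zero-wait sensors. They also observed that, at equal service rates, about $25\%$ of the updates are obsolete, and they interpreted this share as wasted resources. The analysis was extended to many exponential servers in [5], and the policy of [6] preempts obsolete updates in service. A monitor that needs corroboration from several sensors was studied in [7] through order statistics of their ages. These works measure age and do not analyze estimation error.

For exact samples of a Wiener process taken at signal-independent times, the mean square error (MSE) equals the AoI [8]. For an Ornstein–Uhlenbeck (OU) process it is an increasing function of the AoI [9]. Bounds for noisy samples on one channel appear in [10], and the roles of age and memory in fusing correlated Wiener processes are studied in [11].

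The tracking literature calls obsolete updates out-of-sequence measurements. It provides optimal and approximate update algorithms [12], [13], and rules for selecting informative late measurements [14]. We are not aware of an earlier sharp bound on the cost of neglecting them, or of a constant-factor guarantee for a two-number filter under arbitrary reordering.

Several of our tools are classical. Lemma 1 is a form of the Dirichlet principle for a loaded string [15]. Our averaging rule is a simple relative of the approximate retrodiction updates discussed in [12]. The constant $\sqrt{2n}$ in Section V-D is the one known from online selection of increasing subsequences [16]. The exponent $1/3$ agrees with rates for regression under a degenerate design [17].

### B. Motivation

Redundant sensors offer two benefits: some update arrives early, and independent errors average out. The AoI records only the first, and the discarding rule of [1] sacrifices part of the second. This raises three questions. How large can the loss be? Can a monitor as simple as that of [1] avoid it? Once it is avoided, should the sensors coordinate?

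### C. Main Contributions

We answer these questions for scalar processes and signal-independent timing.

1. For $n$ equally noisy sensors, each with at most one update in service, the worst-case price of discarding is exactly $\sqrt n$. The proof rests on a square-root law: multiplying all noise variances by $c\ge1$ multiplies the integrated MSE by at most $\sqrt c$, however irregular the deliveries are.
2. We define an *effective age*, which follows a one-dimensional recursion and lies between the optimal MSE and twice the optimal MSE at every instant. A two-number monitor achieves an MSE no larger than the effective age, and never does worse than discarding.
3. For a Wiener process, equal noise, and i.i.d. service with a finite moment of order above one, we find the asymptotically optimal MSE as $n\to\infty$. Uncoordinated zero-wait sensors attain it. With exponential service, no causal non-preemptive policy attains its order if obsolete updates are discarded.

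Section II states the model and results. Sections III–V contain the proofs, Section VI evaluates some of the formulas, and Section VII concludes.

## II. System Model and Main Results

### A. Multi-Queue Model

The monitored process satisfies

$$dX_t=-\theta X_t\,dt+dB_t,\qquad X_0=0,$$

where $B$ is a standard Wiener process and $\theta\ge0$. Update $j$ is generated at time $g_j>0$, is delivered at time $d_j>g_j$, and carries

$$Y_j=X_{g_j}+\xi_j,\qquad \xi_j\sim\mathcal N(0,r_j).$$

The noises are independent of each other and of $B$. An update of sensor $i$ has the known variance $r_j=\sigma_i^2>0$.

The collection of generation and delivery times, with their sensor labels, is the *schedule*. We assume that:

- the schedule is independent of $B$ and of the noises;
- finitely many updates are generated in each bounded interval;
- the service intervals $[g_j,d_j)$ of any one sensor are disjoint.

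No distribution is assumed for the delays, and they may be dependent across sensors and over time. Simultaneous deliveries are processed in an arbitrary fixed order. An update is *fresh* if its time stamp strictly exceeds those of all updates processed before it. Otherwise it is *obsolete*.

For some results we specialize to the **i.i.d. model**. Here $\theta=0$, all noise variances equal $r$, and service is non-preemptive. The service times are i.i.d. copies of a positive variable $S$ with distribution function $F$ and mean $1/\mu$. A *causal policy* chooses generation times from the past timing history of all sensors and from independent randomization. Under the *zero-wait policy* of [1], each sensor generates an update as soon as its previous one is delivered. We take the zero-wait sensors to be independent and in steady state.

### B. Monitors

All errors at time $t$ are conditional on the schedule. For an error process $P(t)$, let

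$$\bar P=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[P(t)]\,dt .$$

**(i) Optimal monitor.** It computes the conditional mean of $X_t$ given all delivered updates. Its MSE is $P_{\rm all}(t)$.

**(ii) Discarding monitor.** It computes the conditional mean given all delivered fresh updates. Its MSE $P_{\rm dis}(t)$ is the smallest possible after obsolete updates have been dropped.

**(iii) Averaging monitor.** Let $\theta=0$. The monitor stores an estimate $\hat x$ and a time stamp $\tau$, both initially zero. It ignores update $j$ if $g_j\le\tau$. Otherwise it sets

$$\alpha=\frac{g_j-\tau}{g_j-\tau+r_j},\qquad \hat x\leftarrow(1-\alpha)\hat x+\alpha Y_j,\qquad \tau\leftarrow(1-\alpha)\tau+\alpha g_j. \tag{1}$$

Its MSE is $P_{\rm avg}(t)$, and its *effective age* is $U(t)=t-\tau$.

For $\theta>0$, put $s(t)=(e^{2\theta t}-1)/(2\theta)$. The monitor applies (1) to the time stamp $s(g_j)$, the value $e^{\theta g_j}Y_j$, and the variance $e^{2\theta g_j}r_j$. It outputs $e^{-\theta t}\hat x$, and we set $U(t)=e^{-2\theta t}(s(t)-\tau)$.

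### C. Summary of the Main Results

**Proposition 1.** *Let $\kappa=(\max_i\sigma_i^2)\sum_{i=1}^n\sigma_i^{-2}$, so that $\kappa=n$ for equally noisy sensors. For every $\theta\ge0$, every schedule, and every $T>0$,*

$$\int_0^TP_{\rm dis}(t)\,dt\le\sqrt\kappa\int_0^TP_{\rm all}(t)\,dt. \tag{2}$$

*For every $\theta$ and every choice of the variances, the factor $\sqrt\kappa$ is the best possible.*

*Proof:* See Section III.

**Proposition 2.** *For every $\theta\ge0$, every schedule, and every $t>0$,*

$$P_{\rm all}(t)\le P_{\rm avg}(t)\le U(t)\le\min\{P_{\rm dis}(t),\,2P_{\rm all}(t)\}. \tag{3}$$

*This remains true for arbitrary variances $r_j>0$ and arbitrarily overlapping service intervals. The supremum of $P_{\rm avg}(t)/P_{\rm all}(t)$ over all instances is $2$.*

*Proof:* See Section IV.

*Remark 1.* For $\theta=0$, the effective age grows at unit rate and drops at deliveries, and it converges to the AoI as the noise vanishes. Rule (1) discards an update when its age is at least the effective age, rather than at least the AoI. With equally noisy sensors, this change lowers the worst-case guarantee from $\sqrt n$ to $\min\{\sqrt n,2\}$.

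The next result gives an operational meaning to the obsolete packet ratio measured in [1].

**Proposition 3.** *Consider the i.i.d. model under zero-wait, with $F$ non-arithmetic and $\mathbb E[S^2]<\infty$. Let $\eta$ be the long-run fraction of updates that are fresh. Then*

$$\lim_{r\to\infty}\frac{\bar P_{\rm dis}}{\bar P_{\rm all}}=\frac1{\sqrt\eta},\qquad\text{and}\qquad \lim_{n\to\infty}\,\inf_F\,n\eta=4, \tag{4}$$

*where the infimum is over all such $F$.*

*Proof:* See Section V-B.

*Remark 2.* For independent, identical zero-wait sensors, the worst price of discarding in the high-noise limit is therefore $(\frac12+o(1))\sqrt n$. The order in Proposition 1 does not require synchronization.

**Proposition 4.** *In the i.i.d. model, define $R_n$ by*

$$\frac1{R_n}=\inf_{\varphi\in H^1(0,\infty),\ \varphi(0)=1}\int_0^\infty\Big(\varphi'(a)^2+\frac{n\mu}{r}F(a)\varphi(a)^2\Big)da. \tag{5}$$

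*Every causal policy has $\bar P_{\rm all}\ge R_n$. If $F$ and $r$ are fixed and $\mathbb E[S^{1+\gamma}]<\infty$ for some $\gamma>0$, then zero-wait achieves $\bar P_{\rm all}/R_n\to1$ as $n\to\infty$.*

*Proof:* See Section V-C.

An *in-order monitor* accepts or rejects each update upon delivery, using the timing history, so that the accepted time stamps strictly increase. It estimates $X_t$ from the accepted updates. The discarding monitor is an example.

**Proposition 5.** *Consider the i.i.d. model with exponential service and fixed $\mu$ and $r$. As $n\to\infty$,*

$$R_n\sim c_0\Big(\frac r{n\mu^2}\Big)^{1/3},\qquad c_0=-\frac{\mathrm{Ai}(0)}{\mathrm{Ai}'(0)}\approx1.372, \tag{6}$$

*where $\mathrm{Ai}$ is the Airy function. For every $n$, every causal policy, and every in-order monitor,*

$$\bar P\ge\Big(\frac{r^2}{2n\mu^2}\Big)^{1/4}. \tag{7}$$

*Under zero-wait, the average AoI is $\Delta_n\sim\mu^{-1}\sqrt{\pi/(2n)}$, and $\bar P_{\rm dis}\le2\sqrt{r\Delta_n}+\Delta_n$. Hence the order in (7) is attained.*

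*Proof:* See Section V-D.

*Remark 3.* By Propositions 2, 4 and 5, zero-wait exponential sensors with the averaging monitor achieve the optimal order $n^{-1/3}$. No in-order monitor does so, even with a central scheduler. Strict increase matters here: (7) does not cover a monitor that pools updates with identical time stamps from synchronized sensors.

## III. MSE of the Discarding Monitor

We show that discarding is no more harmful than multiplying the noise variances by $\kappa$, and that such a multiplication costs at most $\sqrt\kappa$ on average. Both steps use the following description of the Kalman filter.

**Lemma 1.** *Fix $t>0$ and a finite set $\mathcal J$ of updates with $g_j\in(0,t)$. Let $Q(u)=\operatorname{Var}(X_u\mid Y_j:j\in\mathcal J,\ g_j\le u)$ and $P=Q(t)$.*

*(a) The error of the conditional mean of $X_t$ has the form $\int_0^tW\,dB-\sum_jw_j\xi_j$, with $0<W\le1$. The function $\psi=WQ$ is Lipschitz and nondecreasing, and*

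$$\psi(0)=0,\qquad\psi(t)=P,\qquad\psi'+\theta\psi=W\ \text{ a.e.}$$

*(b) Over Lipschitz functions $y$ with $y(0)=0$ and $y(t)=1$,*

$$\frac1P=\min_y\Big\{\int_0^t(y'+\theta y)^2du+\sum_{j\in\mathcal J}\frac{y(g_j)^2}{r_j}\Big\}, \tag{8}$$

*and the minimum is attained at $y=\psi/P$.*

*Proof:* The computation is given in the Appendix.

### A. The Square-Root Law

Let $P_c(t)$ be the MSE of the optimal monitor when all noise variances are multiplied by $c$. Put $\Phi(c)=\int_0^TP_c(t)\,dt$.

**Lemma 2.** *For every schedule and every $c\ge1$, $\Phi(c)\le\sqrt c\,\Phi(1)$.*

*Proof:* Write $P=P_1$. Let $W_t$ be the function in Lemma 1 for the updates delivered by time $t$, and let

$$D(t)=\int_0^tW_t(u)^2\,du.$$

This is the part of $P(t)$ caused by the motion of the process. The remainder $P(t)-D(t)$ is caused by sensor noise. At a given instant the remainder may dominate, but we claim that

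$$\int_0^TD(t)\,dt\ge\frac12\int_0^TP(t)\,dt. \tag{9}$$

Define the positive function

$$v(t)=2\int_0^t\exp\Big(-2\int_u^t\frac{ds}{P(s)}\Big)du,\qquad\text{so that}\qquad v'=2-\frac{2v}P\ \text{ a.e.}$$

Clearly $v(t)\le2t$. For small $s$ nothing has been delivered and $P(s)\ge s/2$. Hence $v(t)\ge2t/5$ for small $t$.

Fix $t$, and take $W=W_t$, $Q$ and $\psi$ from Lemma 1. An update delivered by time $u\le t$ was generated before $u$ and is still available at time $t$. Thus $Q(u)\le P(u)$, that is, $\psi(u)/P(u)\le W(u)$. For almost every $u\in(0,t)$,

$$\Big(\frac{\psi^2}{2v}\Big)'=\frac{\psi(W-\theta\psi)}v-\frac{\psi^2}{v^2}+\frac{\psi^2}{vP}\le\frac{2\psi W}v-\frac{\psi^2}{v^2}\le W^2 .$$

Since $\psi(u)\le u$, the ratio $\psi^2/v$ tends to zero at the origin. Integration over $(0,t)$ gives $D(t)\ge P(t)^2/(2v(t))$. Therefore, as functions of $t$,

$$2D-P\ \ge\ \frac{P^2}v-P\ =\ v-\frac{v^2}P+\frac{(P+v)(P-v)^2}{Pv}\ \ge\ \Big(\frac{v^2}4\Big)'.$$

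The right side integrates to $v(T)^2/4\ge0$, which proves (9).

Now multiply the noise variances by $1+\delta$, where $\delta\ge0$, and keep the old linear estimators. Their MSE becomes $P+\delta(P-D)$. By (9), $\Phi(1+\delta)\le(1+\delta/2)\Phi(1)$. The original variances were arbitrary, so we may apply this inequality $k$ times with $1+\delta=c^{1/k}$:

$$\Phi(c)\le\Big(\frac{1+c^{1/k}}2\Big)^k\Phi(1).$$

The factor tends to $\sqrt c$ as $k\to\infty$. ∎

### B. Comparison of Obsolete and Fresh Updates

**Lemma 3.** *Each update $j$ can be assigned a fresh update $f(j)$ with*

$$g_j\le g_{f(j)}<d_{f(j)}\le d_j,$$

*in such a way that $f$ is injective on the updates of each sensor.*

*Proof:* Let $f(j)$ be the most recent fresh update immediately after $j$ has been processed. It has the largest time stamp seen so far, so the inequalities hold. Thus the nonempty service interval of $f(j)$ lies inside that of $j$. The service intervals of one sensor are disjoint, which gives injectivity. ∎

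At most one update per sensor is assigned to a given fresh update $k$. Hence

$$\sum_{j:f(j)=k}\frac1{r_j}\le\sum_{i=1}^n\frac1{\sigma_i^2}\le\frac\kappa{r_k}.$$

Let $y$ be the minimizer of (8) for the fresh updates delivered by time $t$. It is nonnegative and nondecreasing, so

$$\sum_{d_j\le t}\frac{y(g_j)^2}{\kappa r_j}\le\sum_{d_j\le t}\frac{y(g_{f(j)})^2}{\kappa r_j}\le\sum_{k\text{ fresh},\ d_k\le t}\frac{y(g_k)^2}{r_k}.$$

Using $y$ as a test function in (8) for $P_\kappa(t)$ gives $1/P_\kappa(t)\le1/P_{\rm dis}(t)$. Thus $P_{\rm dis}(t)\le P_\kappa(t)$, and Lemma 2 yields (2).

### C. Tightness

Let all sensors sample at times $h,2h,\dots$ with service time $h$, and let the noisiest sensor be processed first. In each period the discarding monitor receives precision (inverse variance) $p=1/\max_i\sigma_i^2$, while the optimal monitor receives $\kappa p$.

With precision $p$ per period, the Kalman variances just before and after a sample converge to values $q_-$ and $q_+$ satisfying

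$$p\,q_-q_+=q_--q_+=h(1-2\theta q_+)(1+O(h)).$$

Hence $q_\pm\sim\sqrt{h/p}$ as $h\to0$. The delay adds only $O(h)$ to the MSE, so $\bar P_{\rm dis}/\bar P_{\rm all}\to\sqrt\kappa$. Ties are not essential: the service intervals can be shortened slightly so that they are strictly nested, with the noisiest sensor innermost. Proposition 1 follows. ∎

## IV. MSE of the Averaging Monitor

The process $e^{\theta t}X_t$ is a standard Wiener process in the clock $s(t)$. This transformation preserves the order of all events and multiplies every MSE at time $t$ by $e^{2\theta t}$. It therefore suffices to treat $\theta=0$.

Fix $t$. Number the delivered updates $1,\dots,m$ in processing order, and let $0=\tau_0\le\tau_1\le\dots\le\tau_m<t$ be the stored time stamps. If update $j$ is used, (1) gives

$$\frac1{g_j-\tau_j}=\frac1{g_j-\tau_{j-1}}+\frac1{r_j}. \tag{10}$$

The first inequality in (3) is the optimality of the conditional mean.

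### A. The Effective Age Bounds the Error

We show by induction that $\mathbb E[(X_t-\hat x)^2]\le t-\tau_j$ after $j$ updates. For $j=0$ this is an equality, and an ignored update changes nothing.

Suppose that update $j$ is used. Put $a=t-g_j$ and $z=g_j-\tau_{j-1}$. Before the update, $\hat x=\sum_{k<j}c_kY_k$ with $c_k\ge0$. The errors $e=X_t-\hat x$ and $\tilde e=X_t-Y_j$ satisfy

$$\mathbb E[e^2]\le a+z,\qquad\mathbb E[\tilde e^2]=a+r_j,\qquad\mathbb E[e\tilde e]=a-\sum_{k<j}c_k(g_k-g_j)^+\le a.$$

Consequently,

$$\mathbb E\big[((1-\alpha)e+\alpha\tilde e)^2\big]\le a+(1-\alpha)^2z+\alpha^2r_j=a+\frac{zr_j}{z+r_j}=t-\tau_j.$$

This proves $P_{\rm avg}(t)\le U(t)$.

### B. Comparison with the Other Monitors

When time stamps arrive in increasing order, (1) is the Kalman filter, and (10) is its variance recursion. Applied to the fresh updates alone, it therefore produces the effective age $P_{\rm dis}(t)$. Each update acts on $\tau$ by a nondecreasing map that never lowers $\tau$. Inserting the obsolete updates can thus only raise the final value of $\tau$. Hence $U(t)\le P_{\rm dis}(t)$.

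For the last inequality in (3), write $U=t-\tau_m$ and test (8) with

$$y(u)=\frac{(u-\tau_m)^+}U,\qquad\int_0^ty'(u)^2\,du=\frac1U .$$

Only updates with $g_j>\tau_m$ contribute to the sum, and all of them were used. For such an update and any $u\le\tau_m$,

$$y(g_j)=\frac{g_j-\tau_m}{t-\tau_m}\le\frac{g_j-u}{t-u}.$$

Together with (10), this gives

$$\frac{y(g_j)^2}{r_j}=\int_{\tau_{j-1}}^{\tau_j}\frac{y(g_j)^2}{(g_j-u)^2}\,du\le\int_{\tau_{j-1}}^{\tau_j}\frac{du}{(t-u)^2}.$$

The intervals of integration do not overlap and lie in $[0,\tau_m]$, so these terms sum to at most $1/U$. By (8), $1/P_{\rm all}(t)\le2/U$.

### C. Tightness

Consider two updates. At time $t$, the one delivered first has age $\delta$ and variance $1$. The other has age $1+\delta$ and variance $\delta$. The second update is ignored, so $P_{\rm avg}(t)\to1$ as $t\to\infty$ and $\delta\to0$. The arithmetic mean of the two values has MSE tending to $1/2$. Proposition 2 follows. ∎

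## V. MSE in the I.I.D. Model

### A. Two General Bounds

Consider a monitor that computes the conditional mean from a subset of the updates, and let $P(t)$ be its MSE.

*Lower bound.* Let $\varphi$ be Lipschitz with bounded support and $\varphi(0)=1$. For large $t$, the function $y(u)=\varphi(t-u)$ is admissible in (8). Average (8) over time and over the schedule, and apply Jensen's inequality to $x\mapsto1/x$. This gives

$$\bar P\ge\Big(\int_0^\infty\varphi'^2\,da+\frac br\Big)^{-1},\qquad b=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{j\text{ used},\ d_j\le T}\int_{d_j-g_j}^\infty\varphi^2\,da. \tag{11}$$

If the used updates arrive at a long-run mean rate of at most $\lambda$, then $b\le\lambda\int\varphi^2$. Letting $\varphi$ approximate $e^{-a\sqrt{\lambda/r}}$ in $H^1$, we obtain

$$\bar P\ge\sqrt{r/\lambda}. \tag{12}$$

*Upper bound.* Give weights $w_j\ge0$, with positive finite sum, to used updates with ages $a_j$. Let $Z(u)=\sum_{a_j>u}w_j$. The MSE of the weighted mean of their values gives

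$$P(t)\le\frac1{Z(0)^2}\Big(\int_0^\infty Z(u)^2\,du+r\sum_jw_j^2\Big). \tag{13}$$

In particular, if $k$ used updates have age at most $a$, then

$$P(t)\le a+r/k. \tag{14}$$

*Zero-wait notation.* Under zero-wait, we extend the $n$ stationary renewal processes to the whole line and extend $X$ to a two-sided Wiener process with $X_0=0$. Updates generated before time zero carry no information about the process at positive times, and they make no later-generated update obsolete. Thus $P(t)$ is unchanged, and we may use these updates in (13) and (14).

The delivered updates of one sensor have ages $E+S_1+\dots+S_k$, $k\ge1$. Here $E$ has density $\mu(1-F)$, the $S_k$ have law $F$, and all are independent. By Campbell's formula these ages have intensity $\mu F(a)\,da$. The smallest of them has distribution function

$$G(a)=\mu\int_0^a(1-F(u))F(a-u)\,du. \tag{15}$$

Its density is $G'(a)=\mu\int_{[0,a]}(1-F(a-u))\,dF(u)\le\mu F(a)$. With $H=1-G$, we have $\Pr\{\Delta>a\}=H(a)^n$.

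### B. The High-Noise Regime

*1) The limiting ratio.* Let $\lambda=n\mu$ for the optimal monitor and $\lambda=\eta n\mu$ for the discarding monitor. Let $a_k$ be the age of the $k$th youngest used update.

Non-arithmetic stationary renewal processes are mixing, so the system is ergodic and $a_k/k\to1/\lambda$ almost surely. By Lemma 3, for both monitors $a_k$ is at most the age $E+S_1+\dots+S_k$ of the $k$th youngest delivered update of sensor 1. Since $\mathbb E[S^2]<\infty$, the variable $E$ is integrable. Thus $a_k/k$ is uniformly integrable, and $\mathbb E[a_k]\sim k/\lambda$.

Use the weights $w_k=(1-q)q^{k-1}$ in (13). Summation by parts gives

$$\bar P\le(1-q^2)\sum_{k\ge1}q^{2k-2}\,\mathbb E[a_k]+r\,\frac{1-q}{1+q}.$$

With $1-q=(\lambda r)^{-1/2}$, each term is asymptotic to $\frac12\sqrt{r/\lambda}$ as $r\to\infty$. By (12), $\bar P\sim\sqrt{r/\lambda}$. This proves the first limit in (4).

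*2) Lower bound on $\eta$.* An update with service time $a$ is fresh exactly when, at its delivery, the youngest delivered update of every other sensor has age greater than $a$. Ties have probability zero. Hence

$$\eta=\int_0^\infty H(a)^{n-1}\,dF(a). \tag{16}$$

Rescale time so that $\mu=1$, and let $n\ge2$. Integration by parts and the bound $F\ge-H'$ give

$$n\eta\ge n(n-1)\int_0^\infty H^{n-2}H'^2\,da=4\Big(1-\frac1n\Big)\int_0^\infty\big((H^{n/2})'\big)^2\,da.$$

Fix $\delta\in(0,1)$. If $H(1+\delta)^{n/2}\le\delta$, the Cauchy–Schwarz inequality on $[0,1+\delta]$ yields

$$n\eta\ge4\Big(1-\frac1n\Big)\frac{(1-\delta)^2}{1+\delta}.$$

Otherwise $H^{n-1}\ge\delta^2$ on that interval. Then (16) and Markov's inequality give $n\eta\ge n\delta^2F(1+\delta)\ge n\delta^3/(1+\delta)$. Letting $n\to\infty$ and then $\delta\to0$ shows that $\liminf_n\inf_Fn\eta\ge4$.

*3) A matching distribution.* For large $n$, let $S=1/n+S_0$, where $S_0$ has distribution function

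$$F_0(x)=\frac2{n(1-x)},\qquad0\le x\le1-\frac2n .$$

This law has an atom of mass $2/n$ at zero. Since $S\le1$, we have $\mu\ge1$. For $x$ in the above range, (15) gives

$$G\Big(\frac1n+x\Big)\ge\int_0^x(1-F_0(u))F_0(x-u)\,du=\Big(\frac2n-\frac8{n^2(2-x)}\Big)\ln\frac1{1-x}.$$

Using $H\le e^{-G}$, we get $H(1/n+x)^{n-1}\le(1-x)^\beta$, where $\beta=2(1-1/n)(1-4/n)$. By (16),

$$n\eta\le2+2\int_0^1(1-x)^{\beta-2}\,dx=2+\frac2{\beta-1}\longrightarrow4 .$$

Proposition 3 follows. ∎

### C. Asymptotic Optimality of Zero-Wait

*1) Converse.* Let $N(T)$ count the updates generated by time $T$. A sensor cannot generate updates faster than by serving them back to back. The elementary renewal theorem therefore gives $\mathbb E[N(T)]\le n\mu T+o(T)$.

Under a causal policy, the event $\{g_j\le T\}$ is independent of the service time of update $j$. Hence the expectation in (11) is at most $\mathbb E[N(T)]\int F\varphi^2\,da$. Lipschitz functions with bounded support are dense in $H^1$, so $\bar P_{\rm all}\ge R_n$.

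*2) Reduction.* Now use zero-wait. The moment assumption gives $H(a)=O(a^{-\gamma})$. By (14), $P_{\rm all}\le\Delta+r$. There is thus a constant $K$ such that

$$\mathbb E[P_{\rm all}(t)^2]\le K^2\qquad\text{for all }t\text{ and all }n>2/\gamma. \tag{17}$$

Let $s_0$ be the left endpoint of the support of $F$. If $a>s_0$, then $G(a)>0$, so the number of delivered updates of age at most $a$ tends to infinity in probability. By (14) and (17), $\limsup_n\bar P_{\rm all}\le s_0$.

If $s_0>0$, the test function $(1-a/s_0)^+$ in (5) gives $R_n\ge s_0$, and the claim follows. If $s_0=0$, then $R_n\le\bar P_{\rm all}\to0$. We consider this case from now on, and assume that $R_n\le1$.

*3) Choice of weights.* Put $m(a)=n\mu F(a)/r$. The functional in (5) is coercive, so it has a nonnegative minimizer $\varphi$, which solves $\varphi''=m\varphi$. This function is positive, convex and decreasing, and both $\varphi$ and $\varphi'$ vanish at infinity. Integration by parts gives

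$$\int_a^\infty(\varphi'^2+m\varphi^2)=-\varphi(a)\varphi'(a).$$

At $a=0$ this reads $-\varphi'(0)=1/R_n$. Since $m$ is nondecreasing, testing (5) with $\varphi(a+\cdot)/\varphi(a)$ also gives $-\varphi'(a)/\varphi(a)\ge1/R_n\ge1$.

Set $\chi=R_n\varphi$ and $V=-\chi'$. Then

$$V(u)=\int_u^\infty\chi m\,da,\quad V(0)=1,\quad\int_0^\infty(V^2+m\chi^2)\,da=R_n,\quad\chi(a+x)\le e^{-x}\chi(a). \tag{18}$$

Take $w_j=\chi(a_j)/r$ in (13). The ages of all delivered updates have intensity $r\,m(a)\,da$, so

$$\mathbb E[Z(u)]=V(u),\qquad\mathbb E\Big[r\sum_jw_j^2\Big]=\int_0^\infty m\chi^2\,da .$$

*4) Concentration.* Write $Z=\sum_iZ_i$, where the contributions of the sensors are independent. Let $a_1<a_2<\cdots$ be the ages for sensor $i$. Then

$$Z_i(u)^2\le\frac2{r^2}\sum_{k:\,a_k>u}\chi(a_k)\sum_{l\ge k}\chi(a_l).$$

The increments after $a_k$ are i.i.d. with law $F$. By (18), the inner sum has conditional mean at most $\chi(a_k)/(1-\mathbb E[e^{-S}])$ given $a_k$. With $C=2/(1-\mathbb E[e^{-S}])$, it follows that

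$$\sum_i\mathbb E[Z_i(u)^2]\le\frac Cr\int_u^\infty m\chi^2\,da\le\frac Cr\,\chi(u)V(u). \tag{19}$$

This also bounds $\operatorname{Var}Z(u)$. Since $\int_0^\infty\chi V\,du=R_n^2/2$, the parenthesis in (13) has mean at most $R_n+CR_n^2/(2r)$.

At $u=0$, the right side of (19) equals $CR_n/r$. The $Z_i$ are nonnegative, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The Chernoff bound therefore gives

$$\Pr\{Z(0)\le1-\delta\}\le\exp\Big(-\frac{\delta^2r}{2CR_n}\Big),\qquad 0<\delta<1.$$

Use (13) outside this event, and use (17) with the Cauchy–Schwarz inequality on it:

$$\bar P_{\rm all}\le\frac{R_n+CR_n^2/(2r)}{(1-\delta)^2}+K\exp\Big(-\frac{\delta^2r}{4CR_n}\Big).$$

Divide by $R_n$, let $n\to\infty$, and then let $\delta\to0$. Proposition 4 follows. ∎

### D. Exponential Service

*1) The optimal MSE.* Put $\ell=(r/(n\mu^2))^{1/3}$. The substitution $a=\ell x$ turns (5) into

$$\frac\ell{R_n}=\inf_{\varphi(0)=1}\int_0^\infty(\varphi'^2+m_\ell\varphi^2)\,dx,\qquad\frac x{1+\mu\ell x}\le m_\ell(x)=\frac{1-e^{-\mu\ell x}}{\mu\ell}\le x.$$

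Let $A(x)=\mathrm{Ai}(x)/\mathrm{Ai}(0)$. Since $A''=xA$, every admissible $\varphi$ satisfies

$$\int_0^\infty(\varphi'A'+x\varphi A)\,dx=-A'(0)=\frac1{c_0}.$$

Taking $\varphi=A$ gives $\ell/R_n\le1/c_0$. Applying the Cauchy–Schwarz inequality to the same identity, and minimizing over $\varphi$, gives

$$\frac1{c_0^2}\le\frac\ell{R_n}\int_0^\infty\Big(A'^2+\frac{x^2A^2}{m_\ell}\Big)dx\le\frac\ell{R_n}\Big(\frac1{c_0}+O(\ell)\Big).$$

These two bounds prove (6).

*2) In-order monitors.* Call an update *live* if it is in service and its time stamp exceeds every accepted time stamp. Only live updates can be accepted. Rank them from oldest to newest, breaking ties by sensor index. Let $M_k$ count the updates accepted by time $T$ that had rank $k$ just before delivery.

Whenever an update of rank $k$ exists, it completes at rate $\mu$. Hence $\mathbb E[M_k]\le\mu T$. Accepting it permanently removes at least $k$ updates from the live set, so

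$$\sum_kk\,\mathbb E[M_k]\le\mathbb E[N(T)]\le n+n\mu T.$$

Let $L=\sqrt{2n}$. Since $1\le k/L+(1-k/L)^+$ and $\sum_{k\ge1}(1-k/L)^+\le L/2$,

$$\sum_k\mathbb E[M_k]\le\frac{n+n\mu T}L+\frac{\mu TL}2=\mu T\sqrt{2n}+\sqrt{n/2}.$$

Now (12), with $\lambda=\mu\sqrt{2n}$, gives (7).

*3) Zero-wait with discarding.* Here $H(a)=(1+\mu a)e^{-\mu a}$. Laplace's method gives $\Delta_n=\int_0^\infty H^n\,da\sim\mu^{-1}\sqrt{\pi/(2n)}$. An exact expression for $\Delta_n$ appears in [5].

Viewed backward from time $t$, the generation times form $n$ independent Poisson processes. Move backward until some sensor has shown two generation times, and then restart the count. This divides the past into i.i.d. blocks of mean length $\Delta_n$.

Each block contains a complete service interval. By Lemma 3, it also contains the service interval of a fresh update. Applying (14) to the first $k$ blocks gives $\bar P_{\rm dis}\le k\Delta_n+r/k$. The choice $k=\lceil\sqrt{r/\Delta_n}\,\rceil$ yields the stated bound. Proposition 5 follows. ∎

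## VI. Numerical Results

The values in this section are evaluations of the formulas above. Table I concerns identical exponential zero-wait sensors, with $\eta$ computed from (16). Its first row is the equal-rate M-M system of [1]. In the high-noise limit, discarding its $25\%$ of obsolete updates raises the MSE by $15.5\%$.

**Table I.** Price of discarding.

| $n$ | Fresh fraction $\eta$ | Obsolete ratio | High-noise price $\eta^{-1/2}$ | Universal bound $\sqrt n$ |
|---|---|---|---|---|
| 2 | 3/4 | 25.0% | 1.155 | 1.414 |
| 3 | 17/27 | 37.0% | 1.260 | 1.732 |
| 4 | 71/128 | 44.5% | 1.343 | 2.000 |
| 5 | 1569/3125 | 49.8% | 1.411 | 2.236 |

To compare the monitors on one sample path, take $\theta=0$, $r=1$ and $t=10$. Suppose that an update generated at time $9$ is delivered before one generated at time $8.8$, and that both have arrived. The AoI is $1$, while

$$P_{\rm all}\approx1.523,\qquad P_{\rm avg}\approx1.525,\qquad U\approx1.612,\qquad P_{\rm dis}=1.9 .$$

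In this example the averaging monitor recovers almost all of the value of the obsolete update.

## VII. Conclusion

We determined the value of obsolete updates when noisy sensors track a scalar Wiener or stable OU process with signal-independent timing. For $n$ equally noisy sensors with at most one update in service each, discarding costs a tight worst-case factor of $\sqrt n$. Averaging the stored value together with its time stamp limits the loss to a factor of $2$ for every $n$. In the i.i.d. Wiener model with a finite service moment of order above one, independent zero-wait sensors are asymptotically optimal when all updates are used. Vector processes, signal-dependent sampling, and the exact optimal policy for finite $n$ are not covered by these results.

## Appendix: Proof of Lemma 1

Run the Kalman filter through $\mathcal J$ in order of generation, processing equal time stamps one after another. Between samples, its error $e$ and variance $Q$ satisfy

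$$de=-\theta e\,du+dB,\qquad Q'=1-2\theta Q.$$

At sample $j$, with gain $K_j=Q/(Q+r_j)$,

$$e\leftarrow(1-K_j)e-K_j\xi_j,\qquad Q\leftarrow(1-K_j)Q=K_jr_j .$$

Hence $e(t)=\int_0^tW\,dB-\sum_jw_j\xi_j$, where

$$W(u)=e^{-\theta(t-u)}\prod_{g_j>u}(1-K_j),$$

and $w_j$ is $K_j$ times the value of $W$ just after sample $j$. Thus $W$ increases by $w_j$ at sample $j$ and satisfies $W'=\theta W$ between samples.

At a sample, $W$ is divided by $1-K_j$ and $Q$ is multiplied by $1-K_j$. Therefore $\psi=WQ$ is continuous, and $\psi(g_j)=w_jr_j$. Between samples,

$$\psi'=W(1-\theta Q)=W-\theta\psi.$$

This derivative lies in $(0,1]$ because $2\theta Q\le1$. Part (a) follows.

Let $I(y)$ denote the expression minimized in (8). Then

$$P=\int_0^tW^2\,du+\sum_jw_j^2r_j=I(\psi),$$

so $I(\psi/P)=1/P$. For any admissible $y$, adding the continuous changes and the jumps of $Wy$ gives

$$1=\int_0^tW(y'+\theta y)\,du+\sum_jw_jy(g_j)\le\sqrt{P\,I(y)},$$

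by the Cauchy–Schwarz inequality. This proves (b). ∎
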